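# Learning to Optimize within a Constant Factor: Stable Methods on Strongly Convex Problems at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Yin and Wen proposed to learn the coefficients of an inertial gradient method by minimizing its expected stopping time under a stability constraint. Their training algorithm is only known to reach a stationary point. We show that a discrete version of this problem can be solved globally, up to a small constant factor, in polynomial time.

We consider any distribution of smooth, strongly convex functions with Lipschitz Hessian whose Hessian eigenvalues at the minimizer have bounded density. The stopping time is the iteration from which a relative tolerance is met and kept, uniformly over the starting points. One linear program, built from $\tilde O(\kappa^{3/2})$ samples, where $\kappa$ is the condition number, gives coefficients within a factor $e+\delta$ of the best stable first-order method with predetermined coefficients and arbitrary memory. The bound has an additive term $\tilde O(\sqrt\kappa)$ that is independent of the tolerance, so it is a guarantee at high accuracy. On quadratics, a learned method with full memory attains the factor $2+\delta$.

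Under a hardness hypothesis of Bansal and Khot, no polynomial-time learner attains a factor below $2$, and none attains any constant factor once the stability constraint is removed. In this setting, stability is therefore what makes the training problem approximable.

## 1 Introduction

Differential equations have become a standard source of optimization methods [22]. A flexible model is the inertial system with Hessian-driven damping [3],
$$
\ddot x+\frac{\alpha}{t}\dot x+\beta(t)\nabla^2 f(x)\dot x+\gamma(t)\nabla f(x)=0 .
$$
Its explicit Euler discretization has the form
$$
x_{k+1}=x_k+a_k(x_k-x_{k-1})-b_k\nabla f(x_k)-c_k\big(\nabla f(x_k)-\nabla f(x_{k-1})\big). \tag{1}
$$
We allow all three coefficient sequences to be free. Then (1) contains gradient descent with any step sizes, the heavy-ball method and Nesterov's method.

Xie, Yin and Wen [24] ask which coefficients are best for a given family of problems. They describe the family by a probability distribution and minimize the expected *stopping time*, subject to convergence and stability constraints that must hold almost surely. Under additional assumptions, their stochastic penalty method converges to feasible stationary points.

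This leaves the quality of the learned method undetermined. The objective is nonconvex, and the number of coefficients grows with the required accuracy. The expected error after a fixed number of steps is easier to minimize, but doing so can lose a factor of order $\sqrt\kappa$ in stopping time (Proposition 1). We are led to the following question.

> **(P)** *Can coefficients with nearly the smallest expected stopping time be found from polynomially many samples in polynomial time?*

We answer (P) for strongly convex problems at high accuracy. The answer is positive with the stability constraint and, under a complexity hypothesis, negative without it.

### 1.1 Related works

#### 1.1.1 Learning to optimize

Differentiable stopping times are used for training in [24] and, more recently, for restart policies in [9]. Gupta and Roughgarden [11] bound the number of samples needed to tune a step size. Sharma [21] studies the complexity of data-driven configuration and proves capacity lower bounds for learning-rate schedules on piecewise-defined objectives. Distributionally robust training over a fixed horizon is developed in [18].

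Global training guarantees are available on quadratics for a single step size [23] and for a few steps of look-ahead [19]. Pedregosa and Scieur [15] determine the methods that minimize the expected error on random quadratics. To our knowledge, no earlier polynomial-time algorithm approximates the optimal expected stopping time over whole coefficient sequences for general distributions.

#### 1.1.2 Step sizes, potentials and scheduling

The rate of a step-size sequence on a quadratic is a logarithmic potential of its empirical distribution [8,25]. Arcsine-distributed steps and their stable orderings are studied in [1,2,16]; we take the use of a low-discrepancy sequence from [16]. The gains available for clustered spectra are analyzed in [10,12].

Our rounding arguments adapt ideas from scheduling. The random slowdown that gives the factor $2$ comes from [17,20]. The kernel $1/t$ is used for min-sum covering in [4], and the constant $e$ is familiar from online bidding [7]. Our lower bounds start from the hardness result of Bansal and Khot [5].

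### 1.2 Our contributions

The main idea is that the *local convergence rate* of gradient descent is a concave function of the distribution of its step sizes. Stability makes this rate essentially nonnegative on every instance, including those that are not yet solved. The two facts together yield a convex surrogate for the stopping time. Under the assumptions of sec. 2.1, and up to an additive term independent of the tolerance, we prove the following.

- One linear program gives a method of the form (1) that is within a factor $e+O(\delta)$ of every stable method with predetermined coefficients (Theorem 1). The number of samples does not depend on the tolerance.
- On quadratics, the same program gives a full-memory method with the factor $2+O(\delta)$ (Theorem 2).
- Under the Bansal–Khot hypothesis, the factor $2$ is optimal, and without stability no constant factor is possible (Theorem 3).

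### 1.3 Organization

Sec. 2 formulates the problem and states the results. Sec. 3 introduces the surrogate and the training algorithm. The results are proved in sec. 4, and sec. 5 concludes.

## 2 Conditions under which the best coefficients can be learned

### 2.1 Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Assumption 1.** The random function $f$ is defined on a Euclidean space of dimension between $1$ and $n$. There are constants $\kappa\ge2$, $L_H\ge0$ and $\rho\ge1$ with the following properties.

1. $\kappa^{-1}I\preceq\nabla^2f\preceq I$, and $\nabla^2 f$ is $L_H$-Lipschitz.
2. Let $A_f=\nabla^2f(x_\star)$ be the Hessian at the minimizer. The expected number of eigenvalues of $A_f$ in any interval is at most $\rho$ times its length.

Only $\log\rho$ enters our bounds. The second condition is mild. For instance, multiplying $f$ by an independent uniform factor in $[1-\sigma,1]$ enforces it with $\rho=n\kappa/\sigma$, and replaces $\kappa$ by $\kappa/(1-\sigma)$.

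A *method* $\mathcal M$ is a pair of real arrays, independent of $f$, that define queries $u_k$ and outputs $x_k$ by
$$
u_k=x_0-\sum_{j<k}b_{kj}\nabla f(u_j),\qquad x_k=x_0-\sum_{j<k}c_{kj}\nabla f(u_j).
$$
This includes (1) with $x_{-1}=x_0$. On a quadratic with Hessian $A$ we have $x_k-x_\star=P_k(A)(x_0-x_\star)$, where $P_k$ is a polynomial of degree at most $k$ with $P_k(0)=1$. Every sequence of such polynomials arises from a method: take the $u_k$ to be the iterates of gradient descent with unit step.

**Definition 1 (Stopping time).** For $0<\varepsilon\le1/2$, let $T(\mathcal M,f)$ be the least $k$ such that
$$
\|\nabla f(x_j)\|\le\varepsilon\|\nabla f(x_0)\|\qquad\text{for all } j\ge k \text{ and all } x_0 \text{ with }\|\nabla f(x_0)\|\le1 .
$$
We write $D=\log(1/\varepsilon)$.

**Definition 2 (Stability).** Given $M\ge1$, a method is *$M$-stable* if $\sup_k\|P_k(A_f)\|\le M$ almost surely.

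Stability is required only for the linearization at the minimizer, and only on the support of the distribution. The learning problem is
$$
\mathrm{OPT}_M=\inf\big\{\mathbb E_f\,T(\mathcal M,f):\ \mathcal M\text{ is }M\text{-stable}\big\}. \tag{2}
$$

By the chain rule, the derivative of $x_0\mapsto x_k$ at $x_\star$ is $P_k(A_f)$. Letting $x_0\to x_\star$ in Definition 1 gives
$$
\|P_k(A_f)\|\le\varepsilon\qquad\text{for all }k\ge T(\mathcal M,f). \tag{3}
$$
On quadratics, $T$ is exactly the first index from which (3) holds.

**Remark 1.** Problem (2) is a discrete counterpart of the problem in [24], which uses the first hitting time from a fixed starting point and explicit stability inequalities on the coefficients. Our upper bounds use (3) only with $M\varepsilon$ in place of $\varepsilon$. They therefore also hold against the worst-case *first hitting* time of any gradient descent schedule whose linearization is bounded by $M/\sqrt n$ over every window of steps. To see this, let $x_0\to x_\star$ with $\nabla f(x_0)$ parallel to the sum of an orthonormal eigenbasis of $A_f$.

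### 2.2 A global guarantee under the stability constraint

Let $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant, and put
$$
\Lambda=\log\frac{\kappa\rho M(1+L_H)}{\delta},\qquad m=\big\lceil\delta^{-6}\kappa^{3/2}\Lambda^5\big\rceil .
$$

**Theorem 1 (Near-optimal coefficients).** *Suppose Assumption 1 holds. From the spectra of $A_f$ for $m$ independent samples, Algorithm 1 computes a method $\widehat{\mathcal M}$ of the form (1) by solving one linear program with $O(mn\Lambda/\delta)$ variables and constraints. With probability at least $1-\delta$ over the samples,*
$$
\mathbb E_f\,T(\widehat{\mathcal M},f)\le(e+C\delta)\,\mathrm{OPT}_M+C\delta^{-2}\sqrt\kappa\,\Lambda^2 .
$$
*On the same event, its polynomials satisfy $\sup_k\|P_k(A_f)\|\le C\sqrt\kappa$ with probability at least $1-\delta$ over $f$. The method converges on every function that satisfies Assumption 1(1).*

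**Theorem 2 (Quadratics).** *Suppose in addition that $f$ is almost surely quadratic. The same linear program gives a full-memory method $\widehat{\mathcal M}_\xi$, depending on one random number $\xi$, such that with probability at least $1-\delta$ over the samples,*
$$
\mathbb E_{\xi,f}\,T(\widehat{\mathcal M}_\xi,f)\le(2+C\delta)\,\mathrm{OPT}_M+C\delta^{-2}\sqrt\kappa\,\Lambda^2 .
$$

**Remark 2.** By Lemma 2 below, $\mathrm{OPT}_M$ grows at least linearly in $D$. The additive terms are thus negligible as $\varepsilon\to0$, although they can dominate at moderate accuracy. The learned part of $\widehat{\mathcal M}$ is plain gradient descent. Hence, in the limit $\varepsilon\to0$, stable methods with momentum, gradient correction or longer memory gain at most a factor $e+C\delta$ over learned step sizes.

### 2.3 Limits of efficient learning

We first show that the choice of training objective matters.

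**Proposition 1.** *For every $\kappa\ge2$ there is a distribution of one-dimensional quadratics, satisfying Assumption 1 with $\rho=4$, for which $\mathrm{OPT}_1\le CD$. On this distribution, the method that minimizes $\mathbb E\,P_k(A_f)^2$ for every $k$ has $\mathbb E\,T\ge\sqrt\kappa\,D/C$ for all sufficiently small $\varepsilon$.*

Our computational lower bounds use the following hypothesis.

**Assumption 2 (Bansal–Khot hypothesis).** For every $\zeta>0$ and every integer $Q\ge2$, no randomized polynomial-time algorithm distinguishes the following two cases for a bipartite graph with sides $V,V'$ of size $p$.

- *Yes:* there are partitions $V_1,\dots,V_Q$ and $V_1',\dots,V_Q'$ into parts of size at least $(1-\zeta)p/Q$, such that all neighbors of $V'_i$ lie in $V_1\cup\dots\cup V_i$.
- *No:* any subsets of $V$ and $V'$ of size at least $\zeta p$ are joined by an edge.

Here $\zeta$ is small enough, relative to $Q$, that the cases are disjoint. Bansal and Khot [5] derive the NP-hardness of this problem from a variant of the Unique Games Conjecture; see [6] for this formulation.

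A *polynomial-time learner* has access to samples and computes the rational coefficients of the first $k$ steps of a method in time polynomial in $k,n,\kappa,\log\rho$ and $D$. Its output may be randomized and need not be stable. It is *$c$-competitive* against a class of methods if, with probability at least $1/2$, the expected stopping time of its output is at most $c$ times the infimum over the class, plus a polynomial in $n,\kappa,\log\rho$.

**Theorem 3 (Hardness).** *Under Assumption 2, the following hold already for quadratics that satisfy Assumption 1.*

1. *For $c<2$, no polynomial-time learner is $c$-competitive against $1$-stable gradient descent schedules, even when $\kappa=2$.*
2. *For every constant $c$, no polynomial-time learner is $c$-competitive against all gradient descent schedules, even when $\kappa$ is a constant depending on $c$.*

Under Assumption 2, Theorems 2 and 3 identify $2$ as the exact threshold for (2) on quadratics.

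## 3 Selecting the coefficients using linear programming

### 3.1 A convex surrogate for the stopping time

Let $C_0$ be a large absolute constant. We divide the iterations into phases by setting
$$
\theta=\frac{\delta}{\sqrt\kappa},\qquad k_0=\Big\lceil\frac{\delta D}{\Lambda}+\frac{C_0\Lambda^2}{\delta\theta}\Big\rceil,\qquad k_i=\lceil(1+\delta)k_{i-1}\rceil .
$$
Let $J$ be the first index with $k_J\ge k_0+D/\theta$, and put $y=\delta\theta/(8\rho mJ)$. With $C$ independent of $C_0$, we have
$$
k_i\le(1+2\delta)k_{i-1},\qquad k_J\le\frac{C\Lambda}{\delta\theta}\,k_0,\qquad J\le\frac{C\Lambda}{\delta},\qquad\log\frac{\kappa}{y\theta}\le C\Lambda. \tag{4}
$$

For an eigenvalue $\lambda\in[1/\kappa,1]$ and a step size $h\in[1,\kappa]$, define
$$
\psi(\lambda,h)=-\log\max\{|1-\lambda h|,\,y\}.
$$
As a function of $h$, this is $(1/y)$-Lipschitz and unimodal, with total variation at most $2\log(\kappa/y)$. The *rate* of a probability measure $\mu$ on $[1,\kappa]$ is
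$$
r_f(\mu)=\min_{\lambda\in\operatorname{spec}A_f}\int\psi(\lambda,h)\,d\mu(h).
$$
It is concave in $\mu$.

A *profile* $\boldsymbol\mu=(\mu_1,\dots,\mu_J)$ assigns one such measure to each phase. For a shift $s>0$, define
$$
z_i^s=\min\Big\{1,\ \min_{j\ge i}\frac{k_j\,(r_f(\mu_j)+s)}{D}\Big\},\qquad
W^s(\boldsymbol\mu,f)=k_0+\sum_{i=1}^J(k_i-k_{i-1})(1-z^s_i). \tag{5}
$$
Roughly, $z_i^s$ is the fraction of the required digits that $k_i$ steps distributed according to $\mu_i$ would deliver. The function $W^s$ is convex in the profile. We call the profile *$s$-feasible* for $f$ if $z_1^s\ge0$. In that case $0\le z^s_1\le\dots\le z^s_J\le1$ and $k_0\le W^s\le k_J$.

Given samples $f_1,\dots,f_m$, the training problem is
$$
\min_{\boldsymbol\mu}\ \frac1m\sum_{l=1}^mW^{2\theta}(\boldsymbol\mu,f_l)\quad\text{s.t.}\quad\boldsymbol\mu\text{ is }2\theta\text{-feasible for }f_1,\dots,f_m. \tag{6}
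$$

**Lemma 1.** *Problem (6) is equivalent to a feasible linear program with $O(Jmn)$ variables and constraints.*

*Proof.* Let $H$ consist of $1$, $\kappa$, and those points $(1\pm y)/\lambda$ that lie in $[1,\kappa]$, where $\lambda$ ranges over the sampled eigenvalues. Between consecutive points of $H$, the function $\psi(\lambda,\cdot)$ is convex for every sampled $\lambda$. Moving the mass of each such interval to its endpoints, while preserving the mean, therefore decreases no sampled rate. So we may take all $\mu_i$ to be supported on $H$.

Introduce variables $0\le z_{1l}\le\dots\le z_{Jl}\le1$, subject to
$$
Dz_{il}\le k_i\Big(2\theta+\sum_{h\in H}\psi(\lambda,h)\mu_i(h)\Big)\qquad(\lambda\in\operatorname{spec}A_{f_l}).
$$
The objective is linear in these variables. The choice of unit steps is feasible because $\psi(\lambda,1)\ge0$. ∎

### 3.2 The training algorithm

We use two classical ingredients. The first is Nesterov's method for strongly convex functions [14, sec. 2.2]. Its query points satisfy a recursion of the form (1), and under Assumption 1(1),
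$$
\|x_k-x_\star\|\le C\sqrt\kappa\,e^{-k/(2\sqrt\kappa)}\|x_0-x_\star\|. \tag{7}
$$

The second is the law $\mu_{\rm C}$ of $1/r$, where $r$ has the arcsine distribution on $[1/\kappa,1]$. For every $\lambda$ in this interval [2,8],
$$
-\int\log|1-\lambda h|\,d\mu_{\rm C}(h)=g:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.
$$
An interval of length $t$ has arcsine measure at most $C\sqrt t$, and $|1-\lambda/r|\ge|r-\lambda|$. Truncation at $y$ thus changes this integral by at most $C\sqrt y\le1/\sqrt\kappa$. Hence
$$
r_f(\mu_{\rm C})\ge1/\sqrt\kappa. \tag{8}
$$

**Algorithm 1 (Learning the coefficients).**

1. Solve (6), obtaining $\widehat{\boldsymbol\mu}$.
2. Let $B=\lceil4\log(\kappa/y)/\theta\rceil$. Replace each $\widehat\mu_i$ by $B$ equal atoms at its quantiles of orders $(j-\frac12)/B$. Round the atoms down to the grid $1+\frac{y\theta}2\mathbb Z$. Call the result $\widetilde{\boldsymbol\mu}$.
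3. Put $\nu_i=(\widetilde\mu_i+7\delta\mu_{\rm C})/(1+7\delta)$. Let $h_{ij}$ be the quantile of $\nu_i$ whose order is the fractional part of $j(1+\sqrt5)/2$.
4. Output the following method.
   - Perform $k_0$ steps of Nesterov's method.
   - For $i=1,\dots,J$ and $k_{i-1}<j\le k_i$, set $x_j=x_{j-1}-h_{ij}\nabla f(x_{j-1})$.
   - Run Nesterov's method from $x_{k_J}$.

The variation and Lipschitz bounds on $\psi$ give
$$
|r_f(\widetilde\mu_i)-r_f(\widehat\mu_i)|\le\theta\qquad\text{for every }f. \tag{9}
$$

All estimates below tolerate a further error $O(\theta)$ in the rates, after enlarging the numerical multiples of $\theta$ and $\delta$. Consequently $O(\Lambda)$ bits suffice for the eigenvalues and the step sizes, and the algorithm runs in polynomial time.

## 4 Theoretical analysis

### 4.1 Comparing the surrogate with a stable method

Fix an $M$-stable method with polynomials $P_k$ and stopping time $T^*(f)$ such that $\mathbb E\,T^*\le\mathrm{OPT}_M+1$.

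**Lemma 2.** *There is a profile $\boldsymbol\mu^*$ such that, with probability at least $1-\delta/(4m)$ over $f$, it is $2\theta$-feasible and*
$$
W^{2\theta}(\boldsymbol\mu^*,f)\le k_0+\min\{T^*(f),k_J\}.
$$
*Moreover, $D\le C\Lambda(1+\mathrm{OPT}_M)$.*

*Proof.* Write $P_k(\lambda)=\prod_{j=1}^k(1-\lambda h_j)$ with complex $h_j$, some of which may be zero. Let $h_j'$ be the nearest point to $h_j$ in $[1,\kappa]$. For $\lambda\in[1/\kappa,1]$ the projection fixes $1/\lambda$, so
$$
|1-\lambda h_j'|\le|1-\lambda h_j|. \tag{10}
$$
Let $\mu_i^*$ be the uniform measure on the $h_j'$ for $k=k_i$.

For $h\ge1$ and $t>0$ we have $\int_{\mathbb R}\log_+(t/|1-\lambda h|)\,d\lambda\le2t$. By Assumption 1(2), the truncation error
$$
\sum_{\lambda\in\operatorname{spec}A_f}\int\log_+\frac{y}{|1-\lambda h|}\,d\mu^*_i(h)
$$
has expectation at most $2\rho y$. By Markov's inequality it is at most $\theta$ for all $i$, except with probability $2\rho yJ/\theta=\delta/(4m)$. On this event, (10) and $k_0\theta\ge\log M$ give
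$$
k_i\big(r_f(\mu_i^*)+2\theta\big)\ge\log M-\log\|P_{k_i}(A_f)\|.
$$
The right side is nonnegative by stability, which proves feasibility. By (3), it is at least $D$ whenever $k_i\ge T^*$. Thus only phases with $k_i<T^*$ contribute to the sum in (5), and each contributes at most its length. This proves the first claim.

The smallest eigenvalue $\lambda_1$ of $A_f$ has density at most $\rho$. Taking $t=1/\rho$ above and using (10), we obtain
$$
\mathbb E\log_+\frac1{|P_k(\lambda_1)|}\le k(\log\rho+2).
$$
If $D>\log M$, it follows that $\mathbb P(T^*\le k)\le k(\log\rho+2)/(D-\log M)$. Summing the tail probabilities gives $\mathbb E\,T^*\ge(D-\log M)/(2\log\rho+4)$. This proves the second claim, which is trivial when $D\le\log M$. ∎

In particular,
$$
k_0\le C\delta\,\mathrm{OPT}_M+C\delta^{-2}\sqrt\kappa\,\Lambda^2. \tag{11}
$$

### 4.2 Generalization of the learned profile

Call $f$ *good* if $\widetilde{\boldsymbol\mu}$ is $3\theta$-feasible for it. From now on, $W(f)$ and $z_i$ refer to the profile $\widetilde{\boldsymbol\mu}$ with shift $3\theta$.

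**Lemma 3.** *With probability at least $1-\delta$ over the samples,*
$$
\mathbb E_f\big[W(f)\,\mathbf 1_{\{f\text{ good}\}}\big]\le\mathrm{OPT}_M+Ck_0,\qquad
\mathbb P(f\text{ is not good})\le C\Big(\frac{\delta\theta}{\Lambda}\Big)^2 .
$$

*Proof.* The rounded profile belongs to a finite class that does not depend on the samples. By (4), the logarithm of its size, plus $\log(4/\delta)$, is at most $\Gamma=C\Lambda^3/(\delta\theta)$. Since $m\ge\Lambda^5/(\delta\theta)^3$,
$$
\Gamma/m\le C(\delta\theta/\Lambda)^2,\qquad k_J\sqrt{\Gamma/m}\le Ck_0 .
$$
Each of the following statements fails with probability at most $\delta/4$.

1. The first conclusion of Lemma 2 holds for all samples.
2. The sample mean of $\min\{T^*,k_J\}$ is at most $\mathbb E\,T^*+Ck_0$.
3. For every profile in the class, the expectation of $W^{3\theta}\mathbf 1_{\{3\theta\text{-feasible}\}}$ exceeds its sample mean by at most $Ck_0$.
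4. Every profile in the class that is $3\theta$-feasible for all samples is infeasible with probability at most $\Gamma/m$.

The first is a union bound. The second and third follow from Hoeffding's inequality for variables in $[0,k_J]$, with a union bound over the class in the third. The fourth follows from $(1-\Gamma/m)^m\le e^{-\Gamma}$ and the same union bound.

By statement 1, $\boldsymbol\mu^*$ is feasible for (6). By statement 2, the optimal value of (6) is therefore at most $\mathrm{OPT}_M+Ck_0$. By (9), every sample is good and $W(f_l)\le W^{2\theta}(\widehat{\boldsymbol\mu},f_l)$. Statements 3 and 4 finish the proof. ∎

### 4.3 Proof of Theorem 1

For a good $f$, put
$$
R_i=\frac{r_f(\widetilde\mu_i)+3\theta}{1+7\delta}.
$$
By (5), (8) and the concavity of the rate,
$$
R_i\ge\frac{Dz_i}{(1+7\delta)k_i}\ge0,\qquad r_f(\nu_i)\ge R_i+\frac{4\theta}{1+7\delta}\ge R_i+3\theta. \tag{12}
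$$

We first check that the chosen order of the steps realizes this rate on every window.

**Lemma 4.** *There is an absolute constant $C_1$, independent of $C_0$, such that for good $f$ and any $\ell$ consecutive indices $j$,*
$$
\log\Big\|\prod_j(I-h_{ij}A_f)\Big\|\le-\ell\big(R_i+\tfrac52\theta\big)+C_1\Lambda^2 .
$$

*Proof.* Any $\ell$ consecutive multiples of the golden ratio have discrepancy at most $C\log(\ell+1)/\ell$ modulo one [13, Ch. 2, Thm. 3.4]. Koksma's inequality [13, Ch. 2, Thm. 5.1] bounds the error of an average by the discrepancy times the total variation of the integrand.

Apply it to $\psi(\lambda,\cdot)$ composed with the quantile function of $\nu_i$, whose variation is at most $C\Lambda$. For each eigenvalue $\lambda$ of $A_f$, we get
$$
\sum_j\log|1-\lambda h_{ij}|\le-\ell\,r_f(\nu_i)+C\Lambda\log(\ell+1).
$$
Now use (12) and $C\Lambda\log(\ell+1)\le\ell\theta/2+C_1\Lambda^2$. ∎

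Let $i(j)$ be the phase containing step $j$, and set
$$
S(k)=\sum_{k_0<j\le k}(R_{i(j)}+\theta).
$$
The choice of $J$ ensures $S(k_J)\ge D$. The next lemma passes from the linearization to $f$ itself.

**Lemma 5.** *If $f$ is good, $k_0\le k\le k_J$ and $S(k)\ge D$, then $T(\widehat{\mathcal M},f)\le k$.*

*Proof.* Each phase has at least $\delta k_0$ steps. If $C_0\ge2C_1$, the margin $\theta/2$ in Lemma 4 absorbs the term $C_1\Lambda^2$ over a complete phase. A window meets at most two incomplete phases. With $G=e^{2C_1\Lambda^2}$ and $S'(q)=S(q)+\theta(q-k_0)$, we obtain
$$
\Big\|\prod_{p<j\le q}(I-h_{i(j)j}A_f)\Big\|\le G\,e^{-S'(q)+S'(p)}\qquad(k_0\le p\le q\le k_J).
$$

The errors $e_j=x_j-x_\star$ satisfy
$$
e_j=(I-h_{i(j)j}A_f)e_{j-1}+w_j,\qquad\|w_j\|\le\kappa L_H\|e_{j-1}\|^2 .
$$
Put $E_j=e^{S'(j)}\|e_j\|$ and $\eta=\theta y/(2G\kappa(1+L_H))$. Note that $e^{R_i+2\theta}\le2/y$. If $\|e_j\|\le\eta$ for $k_0\le j<q$, variation of constants gives
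$$
E_q\le GE_{k_0}+\theta\sum_{k_0\le j<q}E_j .
$$
The discrete Gronwall inequality then yields
$$
\|e_q\|\le G\|e_{k_0}\|\,e^{-S(q)}. \tag{13}
$$

We have $\|e_0\|\le\kappa\|\nabla f(x_0)\|$ and $\log(G/\eta)\le C\Lambda^2$. For $C_0$ large, the warm start and (7) therefore give
$$
G\|e_{k_0}\|\le\frac{\eta}{C\sqrt\kappa}\|\nabla f(x_0)\|,
$$
where $C\ge1$ is the constant in (7). Since $S\ge0$, induction proves (13) for all $q\le k_J$.

The final run of Nesterov's method enlarges the error by at most $C\sqrt\kappa$. As $S$ is nondecreasing and $\|\nabla f(x_j)\|\le\|e_j\|$, the tolerance holds for all $j\ge k$. ∎

The constant $e$ comes from the following estimate.

**Lemma 6.** *Every good $f$ satisfies $T(\widehat{\mathcal M},f)\le e^{1+10\delta}\,W(f)+1$.*

*Proof.* Define $z(t)=0$ on $[0,k_0]$ and $z(t)=z_i$ on $(k_{i-1},k_i]$. Then
$$
W=\int_0^{k_J}(1-z(t))\,dt. \tag{14}
$$
By (4) and (12),
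$$
S(k)\ge\frac{D}{1+10\delta}\int_0^k\frac{z(t)}t\,dt .
$$
For $W\le k\le k_J$, the bounds $0\le z\le1$ give
$$
\int_0^k\frac{z}{t}\,dt-\log\frac kW
=\int_0^W\frac zt\,dt-\int_W^k\frac{1-z}t\,dt
\ge\frac1W\Big(W-\int_0^k(1-z)\,dt\Big)\ge0 .
$$
Hence $S(k)\ge D$ for $k=\min\{k_J,\lceil e^{1+10\delta}W\rceil\}$, and Lemma 5 applies. ∎

*Proof of Theorem 1.* For any $f$ satisfying Assumption 1(1), a gradient step of size at most $\kappa$ enlarges the error by at most a factor $\kappa$. By (7), the final run of Nesterov's method converges, and
$$
T(\widehat{\mathcal M},f)\le C\sqrt\kappa\,\Lambda\,k_J .
$$
By Lemma 3 and (4), the functions that are not good contribute at most
$$
C\sqrt\kappa\,\Lambda\cdot\frac{\Lambda k_0}{\delta\theta}\cdot\Big(\frac{\delta\theta}\Lambda\Big)^2\le Ck_0
$$
to the expectation. Lemmas 3 and 6 now give
$$
\mathbb E\,T\le e^{1+10\delta}\,\mathrm{OPT}_M+Ck_0,
$$
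and (11) proves the stated bound.

Finally, apply (7) and (13) to the quadratic with Hessian $A_f$. This gives $\sup_k\|P_k(A_f)\|\le C\sqrt\kappa$ for every good $f$. By Lemma 3, good functions have probability at least $1-\delta$. ∎

**Remark 3.** Suppose the final run starts from whichever of $x_0$ and $x_{k_J}$ has the smaller gradient, in the spirit of the relay strategy of [24]. Nothing changes for good functions. Every function satisfying Assumption 1(1) then obeys the accelerated bound $T\le C\sqrt\kappa\,(D/\delta+\Lambda^2/\delta^2)$.

### 4.4 Proof of Theorem 2

Draw $\xi\in(0,1]$ with density $2\xi$. We define $\widehat{\mathcal M}_\xi$ by its polynomials.

- For $k<k_J$, let $i\ge1$ be the largest index with $(1+7\delta)k_i\le\xi k$, and set $P_k(\lambda)=\prod_{j=1}^k(1-\lambda h_{ij})$. If there is no such index, set $P_k=1$.
- For $k\ge k_J$, let $P_k$ be the Chebyshev polynomial of $[1/\kappa,1]$, normalized by $P_k(0)=1$.

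The Chebyshev polynomial is bounded by $2e^{-kg}\le\varepsilon$ on $[1/\kappa,1]$. Hence $T\le k_J$ for every instance.

Let $f$ be good. Whenever the index $i$ exists we have $k\ge k_0$, so Lemma 4 and (12) give
$$
\log\|P_k(A_f)\|\le-kR_i\le-Dz_i/\xi .
$$
The $z_i$ are nondecreasing. The tolerance is therefore met and kept once an index with $z_i\ge\xi$ is reached.

Let $t_\xi$ be the length of the interval $\{t\in[0,k_J]:z(t)<\xi\}$. It equals $k_{i-1}$ for the first such index $i$, and $k_J$ if there is none. In both cases $T\le(1+10\delta)t_\xi/\xi+1$. By Fubini's theorem and (14),
$$
\mathbb E_\xi T\le2(1+10\delta)\int_0^1t_\xi\,d\xi+1=2(1+10\delta)W(f)+1 .
$$
The functions that are not good contribute at most $Ck_0$. Lemma 3 and (11) complete the proof. ∎

### 4.5 Proof of Theorem 3

For every integer $\ell\ge1$ we construct instances with a gap arbitrarily close to $\ell+1$. The comparison schedule will be stable when $\ell=1$. In this subsection logarithms are to base $2$, and constants in $O(\cdot)$ may depend on $\ell$.

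Take a graph as in Assumption 2, with $p\ge1/\zeta$. Join one vertex of $V$ to all of $V'$, so that no vertex of $V'$ is isolated. This preserves the *No* case. In the *Yes* case, move that vertex to $V_1$.

Let $a$ be a large integer constant and let $q$ be a positive integer. Identify $V$ with $\{1,\dots,p\}$. For $1\le j\le\ell$ and $v\in V$, define
$$
s_j=2^{a^2(j-\ell)},\qquad\sigma=2^{-ap},\qquad\lambda_{jv}=s_j\Big(\frac12+\frac v{2p}\Big),\qquad I_{jv}=[(1-\sigma)\lambda_{jv},\lambda_{jv}] .
$$
These intervals are disjoint, and $I_{jv}\subset[s_j/2,s_j]$.

To draw an instance, choose $w\in V'$ uniformly. For each neighbor $v$ of $w$ and each $j$, draw one eigenvalue uniformly from $I_{jv}$. The resulting diagonal quadratics satisfy Assumption 1 with $n=\ell p$, $\kappa=2/s_1$ and $\rho=\kappa/\sigma$. Set
$$
\varepsilon=\sigma^q,\qquad N=qpa^{\ell-1}.
$$
The next two lemmas compare the cost of the two cases with $N$.

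**Lemma 7.** *In the Yes case, some gradient descent schedule satisfies*
$$
\mathbb E\,T\le N\Big(\frac1{\ell+1}+O\big(\zeta+Q^{-1}+a^{-1}\big)\Big).
$$
*It is $1$-stable if $\ell=1$.*

*Proof.* For $x\in[0,1]$, define recursively
$$
d_j(x)=\Big\lceil q+x\sum_{i<j}d_i(x)\big((j-i)a+1\big)\Big\rceil .
$$
These numbers are nondecreasing in $x$, and $d_j(x)=qa^{j-1}(x^{j-1}+O(1/a))$.

Let $U\subset V$ have size $xp$. Use the step $1/\lambda_{jv}$ exactly $d_j(x)$ times for every $v\in U$ and every $j$. The total number of steps is $N(x^\ell+O(1/a))$.

Consider $\lambda\in I_{jv}$ with $v\in U$. Its own step contributes a factor of modulus at most $\sigma$. Any step from a scale $i\ge j$ contributes at most $1$. A step from a scale $i<j$ contributes at most $2^{(j-i)a^2+1}$. The product $P$ of all factors therefore satisfies
$$
\log|P(\lambda)|\le-ap\,d_j(x)+xp\sum_{i<j}d_i(x)\big((j-i)a^2+1\big)\le-qap=\log\varepsilon. \tag{15}
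$$

Apply this successively to $U_r=V_1\cup\dots\cup V_r$. The multisets of steps are nested. When passing from $U_r$ to $U_{r+1}$, add the missing steps in the order $j=\ell,\dots,1$. After $U_Q$, use unit steps.

A solved eigenvalue at scale $j$ remains solved. Indeed, steps from scales $i\ge j$ do not enlarge its residual. When the lower scales begin, its own multiplicity has already been updated, so (15) holds with the new value of $x$.

Instances with $w\in V'_r$ are thus solved after stage $r$, and $|U_r|/p\le r/Q+2\zeta$. Averaging over $r$ gives a Riemann sum for $\int_0^1x^\ell dx$ with the stated error. If $\ell=1$, every factor has modulus at most $1$. ∎

**Lemma 8.** *In the No case, suppose that $P(0)=1$ and $\mathbb P(\|P(A_f)\|\le2\varepsilon)\ge2\zeta$. Then $\deg P\ge N(1-O(\zeta+a^{-1}))$.*

*Proof.* At least $\zeta p$ vertices $w$ have conditional success probability at least $\zeta$. Their neighborhood $U$ has size $xp$ with $x\ge1-\zeta$. For every $v\in U$ and every $j$, the set
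$$
E_{jv}=\{\lambda\in I_{jv}:|P(\lambda)|\le2\varepsilon\}
$$
has measure at least $\zeta|I_{jv}|$. For $h\in\mathbb C$, put
$$
\Phi_j(h)=\frac1p\sum_{v\in U}\frac1{|E_{jv}|}\int_{E_{jv}}\log|1-\lambda h|\,d\lambda .
$$
We claim that
$$
\begin{aligned}
\Phi_j(h)&\ge-2|h|s_j&&\text{if }|h|s_j\le1/2,\\
\Phi_j(h)&\ge x\big(\log(|h|s_j)-2\big)&&\text{if }|h|s_j\ge4,\\
\Phi_j(h)&\ge-a-C&&\text{for all }h.
\end{aligned} \tag{16}
$$
The first two bounds follow from $s_j/2\le\lambda\le s_j$.

For the third, we may assume $|h|s_j\ge1/2$. Then $|1-\lambda h|\ge|\lambda-u|/(2s_j)$, where $u=\operatorname{Re}(1/h)$. The interval nearest to $u$ contributes at least $\log(\zeta\sigma)-C$ to the sum over $v$. For $i\ge2$, the $i$-th nearest interval is at distance at least $is_j/(Cp)$ from $u$. These intervals contribute at least $\sum_{i\le p}\log(i/(Cp))\ge-Cp$ in total. Dividing by $p$ proves the third bound.

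Let $b=x(a^2-a)/(a+C)$, with $C$ as in (16). We show that
$$
\sum_{i=1}^\ell b^{\ell-i}\,\Phi_i(h)\ge-a-C-1\qquad\text{for every }h\in\mathbb C. \tag{17}
$$
Since $b\le a$, the indices with $|h|s_i<a^{-\ell}$ contribute at least $-2\ell/a\ge-1$. Let $j$ be the first remaining index, if there is one. For $i>j$ and $a$ large, the second bound in (16) gives $\Phi_i(h)\ge x(a^2-a)$. If $j<\ell$, then $b\Phi_j+\Phi_{j+1}\ge0$, and all later terms are nonnegative. If $j=\ell$, its term is at least $-a-C$. This proves (17).

Now sum (17) over the reciprocal roots $h$ of $P$. For each $i$, the sum of $\Phi_i(h)$ over these roots is at most $-x(qap-1)$. Hence
$$
(a+C+1)\deg P\ge b^{\ell-1}x\,(qap-1),
$$
which gives $\deg P\ge Nx^\ell(1-O(1/a))$. ∎

*Proof of Theorem 3.* Suppose a learner is $c$-competitive. Take $\ell=1$ in part 1, and take $\ell>c-1$ in part 2. In both cases $c<\ell+1$. Let $k_*$ be the largest integer strictly below the bound of Lemma 8.

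Choose $a$ and $Q$ large and $\zeta$ small. Then choose $q$, polynomial in $p$, so that the learner's additive term is at most $\zeta N$. By Lemma 7, these choices ensure that a successful run in the *Yes* case has $\mathbb E\,T\le(1-6\zeta)k_*$. By Markov's inequality, it has $T\le k_*$ with probability at least $6\zeta$.

Run the learner, draw a fresh instance, and evaluate $\|P_{k_*}(A_f)\|$ to accuracy $\varepsilon/2$. Accept if the computed value is at most $3\varepsilon/2$. This takes polynomial time, with the digits of the eigenvalues sampled as needed.

In the *Yes* case, the test accepts with probability at least $3\zeta$. In the *No* case, Lemma 8 bounds the acceptance probability by $2\zeta$, whatever the learner outputs. A constant number of repetitions distinguishes the cases, contradicting Assumption 2. ∎

### 4.6 Proof of Proposition 1

Let $f(x)=\lambda x^2/2$. With probability $1-\kappa^{-1/2}$, draw $\lambda$ uniformly from $[1/2,1]$. Otherwise draw it uniformly from $K=[1/\kappa,1]$. Taking $\lceil\log_2(1/\varepsilon)\rceil$ unit steps and then running the Chebyshev iteration is $1$-stable. It gives $\mathbb E\,T\le CD+\kappa^{-1/2}\cdot C\sqrt\kappa D\le CD$.

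Let $P_k$ minimize $\mathbb E\,P_k(\lambda)^2$. Comparison with the Chebyshev polynomial gives $\mathbb E\,P_k^2\le4e^{-2kg}$. The density of $\lambda$ is bounded below on $K$, so Nikolskii's inequality $\max_K|P_k|\le Ck\|P_k\|_{L^2(K)}$ gives
$$
\max_K|P_k|\le C_\kappa k\,e^{-kg}.
$$

Let $g_K$ be the Green function of the complement of $K$ with pole at infinity, so that $g_K(0)=g$. Let $\omega$ be the harmonic measure on $K$ seen from $0$. The function $\log|P_k|-kg_K$ is subharmonic off $K$, including at infinity. Hence $\int\log|P_k|\,d\omega\ge-kg$.

It follows that $\log(C_\kappa k)-kg-\log|P_k|$ is nonnegative on $K$ and has $\omega$-integral at most $\log(C_\kappa k)$. At $k=\lfloor D/(2g)\rfloor$, this function is at least $D/2$ wherever $|P_k|\le\varepsilon$. That set therefore has $\omega$-measure $O(\log D/D)$.

Since $\omega$ has a density bounded below on $K$, we get $\mathbb P(T\le k)\to0$ as $\varepsilon\to0$. The claim follows from $g\le C/\sqrt\kappa$. ∎

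## 5 Conclusion and future directions

For smooth, strongly convex problems satisfying Assumption 1, the expected stopping time can be minimized globally within a constant factor at high accuracy. Stability is used in the comparison of Lemma 2, where it keeps the rate of unsolved instances from becoming negative. Under the Bansal–Khot hypothesis, the constraint cannot be removed, and the best factor on quadratics is exactly $2$.

Three questions remain open. First, for nonquadratic functions, or when the output must have the form (1), our bounds leave a gap between $2$ and $e$. Second, our analysis does not optimize the initial nonlinear phase, which matters at moderate accuracy and for functions that are not strongly convex. Third, we do not know the optimal dependence of the number of samples on $\kappa$.

## References

1. Agarwal, N., Goel, S., Zhang, C.: Acceleration via fractal learning rate schedules. ICML (2021)
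2. Altschuler, J.M., Parrilo, P.A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint (2024)
3. Attouch, H., Chbani, Z., Fadili, J., Riahi, H.: First-order optimization algorithms via inertial systems with Hessian driven damping. Math. Program. 193, 113–155 (2022)
4. Bansal, N., Batra, J., Farhadi, M., Tetali, P.: Improved approximations for min sum vertex cover and generalized min sum set cover. SODA (2021)
5. Bansal, N., Khot, S.: Optimal long code test with one free bit. FOCS (2009)
6. Bazzi, A., Norouzi-Fard, A.: Towards tight lower bounds for scheduling problems. ESA (2015)
7. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica 50 (2008)
8. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. 40 (1998)
9. Fong, Y., Xie, Z., Wen, Z.: Learning to restart: differentiable restart policies for optimization dynamics. arXiv:2611.08883 (2026)
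10. Goujaud, B., Scieur, D., Dieuleveut, A., Taylor, A., Pedregosa, F.: Super-acceleration with cyclical step-sizes. AISTATS (2022)
11. Gupta, R., Roughgarden, T.: A PAC approach to application-specific algorithm selection. SIAM J. Comput. 46 (2017)
12. Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT (2022)
13. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley (1974)
14. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
15. Pedregosa, F., Scieur, D.: Acceleration through spectral density estimation. ICML (2020)
16. Pronzato, L., Zhigljavsky, A.: Gradient algorithms for quadratic optimization with fast convergence rates. Comput. Optim. Appl. 50 (2011)
17. Queyranne, M., Sviridenko, M.: A $(2+\varepsilon)$-approximation algorithm for the generalized preemptive open shop problem with minsum objective. J. Algorithms 45 (2002)
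18. Ranjan, V., Park, J., Stellato, B.: Learning distributionally robust first-order methods for convex optimization. arXiv:2605.06585 (2026)
19. Sambharya, R., Stellato, B.: Learning algorithm hyperparameters for fast parametric convex optimization. arXiv preprint (2024)
20. Schulz, A.S., Skutella, M.: Random-based scheduling: new approximations and LP lower bounds. RANDOM (1997)
21. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
22. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17 (2016)
23. Wang, X., Yuan, S., Wu, C., Ge, R.: Guarantees for tuning the step size using a learning-to-learn approach. ICML (2021)
24. Xie, Z., Yin, W., Wen, Z.: ODE-based learning to optimize. arXiv:2406.02006 (2024)
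25. Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. 32 (1953)
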